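# The geometric Occam's razor of deep residual networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A residual network can be expanded into ensembles of shallow models. In experiments it does best when its $n$ branches are scaled by about $1/\sqrt n$, and at that scale it appears to prefer functions with small input gradients, that is, with low geometric complexity. We determine which functions the architecture prefers. Consider a deep ReLU residual network of fixed width with a fixed encoder, Gaussian weights and scaling $1/\sqrt n$. We prove that the log-probability that it computes a function $g$ of $d\ge4$ variables to accuracy $\epsilon$ has exact order
$$-\,\epsilon^{-p}\int|\nabla g|^p,\qquad p=\frac{2d}{d+3}.$$
This holds for every smooth function and every finite ReLU network $g$, with constants independent of $g$. It yields a two-sided scaling law for the Gibbs posterior, in which the number of examples needed is proportional to this geometric complexity. The first-order ensemble pays a kernel norm instead, which can be infinitely larger, and the law fails when the scaling is of smaller or larger order. The proof shows that a random residual tower can be steered through computations of exponential precision at polynomial cost. With a Gaussian encoder, this gives nearly parametric learning rates.

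## 1 Introduction

Dherin and Munn [9] expand a residual tower $(1+\lambda F_n)\circ\cdots\circ(1+\lambda F_1)$ in powers of $\lambda$ and read the terms as ensembles whose size grows with depth. They also report two observations that the expansion leaves unexplained. Test accuracy is best near $\lambda=1/\sqrt n$. Moreover, approaching this value increases the capacity of the model while lowering its *geometric complexity*, the mean squared norm of its input gradient.

Behind these observations is a basic question: which functions does a very deep residual network regard as simple? A standard way to make this precise is to ask how much of the weight space, measured by the initialization, computes a given function. The negative logarithm of this volume is the description length that the architecture assigns to the function. It controls the generalization of noisy training at equilibrium.

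There is little reason to expect the answer to involve only first derivatives. For an ensemble of shallow networks the relevant norm involves $(d+3)/2$ derivatives. For a deep network one might expect the size of the smallest circuit. We show that, to leading order, the answer is geometric complexity, with its exponent $2$ replaced by $p=2-6/(d+3)$.

Our contributions are the following.

- We prove the Geometric Occam Theorem, which gives matching upper and lower bounds on the description length of each individual target. See Theorem 3.1.
- We deduce the order of the learning curve, including its dependence on the target. See Corollary 3.4.
- We show that the first-order ensemble does not obey this law, so depth contributes more than the size of that ensemble. We also show that the law singles out $\lambda\asymp1/\sqrt n$. See Sections 4.1 and 4.2.
- We show that, if the encoder is also Gaussian, the description length becomes polynomial in the circuit size and $\log(1/\epsilon)$, at a width independent of the circuit. See Theorem 4.3.

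The results are asymptotic, first in the depth and then in the accuracy. They concern volumes and equilibrium distributions, and they do not describe trajectories of gradient descent.

## 2 Related work

**Residual ensembles and scaling.** The ensemble view is due to Veit et al. [25], and the expansion in $\lambda$ to [9]. Residual networks with independent weights and scaling $1/\sqrt n$ are known to converge to diffusions [13, 19, 21]. That literature describes typical networks. We need the exponentially rare ones that compute a prescribed function.

**Geometric complexity.** Dherin, Munn and Barrett [10] proposed that deep learning follows a geometric Occam's razor. Dherin et al. [11] related many training heuristics to this complexity measure, and Ma and Ying [17] bounded input gradients at linearly stable minima. These works study mechanisms that keep the gradient small. Here a gradient norm emerges as both a necessary and a sufficient cost.

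**Simplicity bias.** The volume viewpoint was developed in [20, 24]. Buzaglo et al. [5] bound such volumes for quantized networks and for two-layer networks with a margin, with bounds that grow with the network. Alexander et al. [1] treat matrix factorization. Jacot [14] relates a weight norm of residual networks to circuit size. Our bounds concern continuous Gaussian weights and do not grow with the depth or the hidden width.

**Gaussian process priors.** For Gaussian processes, description length is governed by small-ball probabilities and the kernel norm [15, 26]. The exponent $p$ is the one this theory produces for a rescaled process of smoothness $3/2$. Upper bounds on contraction rates are known for deep Gaussian processes with suitably designed hyperpriors [6, 12]. We know of no earlier result identifying the dependence on an individual target, from both sides, for a deep nonlinear network.

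**Tools.** We use the control representation of relative entropy [16], coupling by change of measure [2], and the storage of bits in one real number [22]. Analog noise usually destroys such storage [18]. We circumvent this because the nonlinear part of the noise of a ReLU block vanishes faster than linearly at small scales.

## 3 The geometric Occam theorem

We use the architecture of [9],
$$f_n(x)=\big\langle a,\ (1+\lambda F_n)\circ\cdots\circ(1+\lambda F_1)(Ex)\big\rangle,$$
with the following choices.

- The input $x=(1,x_1,\dots,x_d)$ is uniform on $\mathcal X=\{1\}\times[0,1]^d$. The *encoder* $E$ pads it with zeros to a vector of $\mathbb R^D$, which we also call $x$. We write vectors as $z=(z_0,z')$.
- The *branches* are $F_i(z)=U_i\sigma(W_iz)$, where $\sigma$ is the ReLU and the hidden width $M\ge1$ is arbitrary. The entries of $W_i$ are $N(0,2/D)$ and those of $U_i$ are $N(0,1/M)$.
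- The *decoder* is $a\sim N(0,I_D)$. All weights are independent, and $P$ denotes their law.

Constants $c,C$ are positive and depend only on $D$ unless stated otherwise.

A *target* is a nonzero Lipschitz function $g$ on $\mathcal X$ that is $C^1$ outside a closed null set. The network is positively homogeneous, so we extend $g$ by $g(tx)=tg(x)$ for $t>0$ and take gradients in $\mathbb R^{d+1}$. Put
$$p=\frac{2d}{d+3},\qquad G(g)=\int_{\mathcal X}|\nabla g|^p,\qquad L(f)=\int_{\mathcal X}\min\{1,(f-g)^2\}.$$
The *description length* of $g$ at accuracy $\epsilon$ is
$$K_n(g,\epsilon)=-\log P\big(L(f_n)\le\epsilon^2\big).$$

Let $\mathrm{size}(g,\epsilon)$ be the least size, counting inputs and outputs, of a Boolean circuit of fan-in two with the following property. For some $j$, it reads integers $k_1,\dots,k_d\in[0,2^j]$ in binary. It outputs a fixed-point number that is within $\epsilon$ of $g(x)$ whenever $|x_i-2^{-j}k_i|\le2^{-j}$ for all $i$.

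Call $g$ *tame* if $\mathrm{size}(g,\epsilon)=\epsilon^{-o(1)}$. Finite ReLU networks are tame, by fixed-point arithmetic. So are $C^\infty$ functions, since for every $r$ one can tabulate Taylor polynomials of degree $r$ on $O(\epsilon^{-d/r})$ cells.

**Theorem 3.1 (The Geometric Occam Theorem).** *Let $d\ge4$, $D\ge d+10$ and $\lambda=\sqrt{\tau/n}$ with $\tau>0$. For every tame target $g$, every sufficiently small $\epsilon$, and every $n\ge n_0(g,\epsilon,\tau,D,M)$,*
$$c\,G(g)\,\epsilon^{-p}\ \le\ K_n(g,\epsilon)\ \le\ C\,G(g)\,\epsilon^{-p}.$$
*The constants do not depend on $g$, $\tau$, $M$ or $n$. The lower bound holds for all targets, tame or not.*

By Lemma A.1 it suffices to treat the infinite-depth network $f$. We keep the symbol $P$ for its law and write $K(g,\epsilon)$ for its description length. We need two lemmas, which are proved in the appendices. The first says that small displacements of many inputs have a limited effect on the law of the outputs.

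**Lemma 3.2.** *Fix finitely many disjoint closed cubes in $\mathcal X$. Fill each with a grid of cells whose side is a fixed multiple of $r$, where the multiple may depend on the cube. Let $m$ be the total number of cells and $r_i$ the side of cell $i$. Let $x^i$ lie in the concentric cell of half that side, and let $y^i\in\mathbb R^{d+1}$ satisfy*
$$|y^i-x^i|\le c_1m^{-1/2}r_i^{3/2},$$
*where $c_1=c_1(D)$ is a small constant. Then, for all small $r$ and all Borel sets $A\subset\mathbb R^m$,*
$$P\big((f(y^i))_i\in A\big)\le e^{m/32}\,P\big((f(x^i))_i\in A\big)^{1/2}+e^{-cm}.$$

The second says that the network can evaluate $g$ almost exactly at an input displaced by the same order. For $u_0>0$, let $\bar g(u)=u_0g(1,v)$, where $v$ is the point of $[0,1]^d$ nearest to $(u_1,\dots,u_d)/u_0$.

**Lemma 3.3.** *Let $g$ be tame, and let $\pi$ be a positive continuous probability density on $\mathcal X$. For all large $m$ there are a random network $f$ whose law $Q$ satisfies $\mathrm{KL}(Q\|P)\le Cm$, random vectors $u(x)$, and events $\Omega_x\subset\Omega$, with the following properties. We have $\Pr(\Omega)\ge3/4$ and $\Pr(\Omega\setminus\Omega_x)\le m^{-2}$. On $\Omega_x$,*
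$$|u(x)-x|\le m^{-1/3},\qquad |f(x)-\bar g(u(x))|\le m^{-1}.$$
*Moreover,*
$$\mathbb E\big[|u(x)-x|^2\,1_{\Omega_x}\big]\le Cm^{-1}\big(m\pi(x)\big)^{-3/d}.$$

We also use the following consequence of the data-processing inequality, valid for every event $A$:
$$Q(A)\log\frac1{P(A)}\le \mathrm{KL}(Q\|P)+\log2. \tag{1}$$

*Proof of Theorem 3.1.* Write $G=G(g)$ and $K=K(g,\epsilon)$.

*Upper bound.* The function $|\nabla g|$ is bounded, and it is continuous outside a closed null set. Hence there are $r_0>0$ and a positive continuous function $\Gamma$ with $\int\Gamma^p\le2G$ such that $|\nabla g|\le\Gamma(x)$ almost everywhere within distance $r_0$ of $x$.

Euler's identity $g(x)=\langle x,\nabla g(x)\rangle$ gives $|g(x)|\le C\Gamma(x)$. Therefore $|\bar g(u)-g(x)|\le C\Gamma(x)|u-x|$ whenever $|u-x|$ is small enough, uniformly in $x$.

Apply Lemma 3.3 with $\pi=\Gamma^p/\int\Gamma^p$. Since $2-3p/d=p$ and $1+3/d=2/p<2$, for large $m$ we get
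$$\mathbb E[L(f)1_\Omega]\le Cm^{-1-3/d}\int\Gamma^2\pi^{-3/d}+3m^{-2}\le C(G/m)^{2/p}.$$
For $m=\lceil CG\epsilon^{-p}\rceil$ with a large enough constant, this is at most $\epsilon^2/4$. Markov's inequality gives $Q(L\le\epsilon^2)\ge1/2$, and (1) gives $K\le Cm$.

*Lower bound.* Choose finitely many disjoint closed cubes $I$ on which $g$ is $C^1$, unit vectors $e_I\in\mathbb R^{d+1}$, and numbers $\gamma_I>0$, such that
$$\langle e_I,\nabla g\rangle\ge\gamma_I\ \text{ on }I,\qquad \sum_I|I|\gamma_I^p\ge G/2.$$
Let $\omega=C_2\epsilon^2$, with $C_2$ to be fixed. Fill $I$ with cells of side $(\omega/\gamma_I^2)^{1/(d+3)}$. For small $\epsilon$, the number of cells satisfies
$$m\ge G\omega^{-p/2}/3.$$

Each cell $i$ inherits $e_i$ and $\gamma_i$ from its cube. Draw $x^i$ uniformly from the concentric cell of half the side, and set
$$x^{i,\pm}=x^i\pm c_1m^{-1/2}r_i^{3/2}e_i,\qquad \theta_i=c_1m^{-1/2}r_i^{3/2}\gamma_i.$$
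Then $g(x^{i,+})-g(x^{i,-})\ge2\theta_i$ and $\theta_i^2r_i^d=c_1^2\omega/m$.

Call $i$ *bad* if $|f-g|\ge\theta_i$ at either of the points $x^{i,\pm}$. The radial projections of these points to $\mathcal X$ lie in cell $i$ and have density at most $Cr_i^{-d}$. For any $f$ with $L(f)\le\epsilon^2$, homogeneity and Markov's inequality therefore bound the expected number of bad cells by $Cm\epsilon^2/\omega$. Fix $C_2$ so that this is at most $m/8$. By Fubini's theorem we can then fix the points $x^i$ so that
$$P(\text{at most }m/4\text{ cells are bad})\ge e^{-K}/2.$$

Decode a vector $v\in\mathbb R^m$ into signs by comparing $v_i$ with $\frac12(g(x^{i,+})+g(x^{i,-}))$. For $s\in\{+,-\}^m$, let $A_s$ be the set of vectors whose decoding differs from $s$ in at most $m/4$ places. For every $s$,
$$P\big((f(x^{i,s_i}))_i\in A_s\big)\ge e^{-K}/2.$$
By Hoeffding's inequality, each $v$ lies in at most $2^me^{-m/8}$ of the sets $A_s$. Hence some $s$ has $P((f(x^i))_i\in A_s)\le e^{-m/8}$. For this $s$, Lemma 3.2 gives
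$$e^{-K}/2\le e^{-m/32}+e^{-cm}.$$
Thus $K\ge cm\ge cG\epsilon^{-p}$. ∎

### 3.1 Interpretation and the learning curve

**Why the gradient appears.** With a budget of $m$ nats, a network can contract the data within a fraction of order $1/m$ of its depth. It can also cancel $m$ modes of the distortion that its random branches cause in the meantime. The remaining distortion has size $m^{-1/2-3/(2d)}=m^{-1/p}$, and the gradient of $g$ converts it into output error. Once the data have been contracted, computing $g$ has a cost of lower order.

**A scaling law.** Given $N$ independent examples labelled by $g$, let $\hat L$ be the empirical version of $L$. The Gibbs posterior is $Q_N\propto e^{-N\hat L}P$. It is the equilibrium distribution of Langevin training of the blocks and decoder, with weight decay matched to the initialization.

**Corollary 3.4.** *In the setting of Theorem 3.1, for all large $N$ and then all large $n$, the expected test loss of a network drawn from $Q_N$ satisfies*
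$$c\Big(\frac{G(g)}N\Big)^{\frac{d+3}{2d+3}}\le\mathbb E\,L(f_n)\le C\Big(\frac{G(g)}N\Big)^{\frac{d+3}{2d+3}}.$$

*Proof.* Define $\epsilon$ by $N\epsilon^2=G\epsilon^{-p}$, so that $\epsilon^2$ is the claimed rate. The law $Q_N$ minimizes $N\,\mathbb E_Q\hat L+\mathrm{KL}(Q\|P)$. Comparing it with $P(\,\cdot\mid L\le\epsilon^2)$ and averaging over the sample gives
$$\mathbb E\big[N\hat L+\mathrm{KL}(Q_N\|P)\big]\le N\epsilon^2+K_n(g,\epsilon)\le CN\epsilon^2. \tag{2}$$

Since $e^{-t}\le1-t/2$ on $[0,1]$, every fixed network satisfies $\mathbb E\,e^{N(L/2-\hat L)}\le1$. The Donsker–Varadhan inequality, used as in [7], then bounds $\frac N2\,\mathbb EL$ by the left side of (2). This is the upper bound.

By convexity and (2), the average $\bar Q$ of $Q_N$ over samples has $\mathrm{KL}(\bar Q\|P)\le CG\epsilon^{-p}$. By (1) and Theorem 3.1, $\bar Q(L\le b^2\epsilon^2)\le Cb^p\le1/2$ for a small constant $b$. This is the lower bound. ∎

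Thus the number of examples needed to reach a given small loss is proportional to $G(g)$. The exponent of the learning curve exceeds $1/2$ in every dimension covered by the theorem.

## 4 The impact of composition, $\lambda$ and the encoder

### 4.1 The impact of the higher-order ensembles

Truncating the expansion of [9] at first order gives $\langle a,x+\lambda\sum_iF_i(x)\rangle$, in which the same branches act in parallel. By the central limit theorem, this converges to
$$f^{\rm ens}(x)=\langle a,x\rangle+\sqrt\tau\,|a|\,\xi(x).$$
Here $\xi$ is independent of $a$ and is the Gaussian process with the arc-cosine kernel [8]. Let $\|\cdot\|_{\rm ker}$ be the reproducing kernel norm of $\xi$ on $\mathcal X$, and let $K^{\rm ens}$ be the description length under $f^{\rm ens}$.

**Proposition 4.1.** *For every target $g$,*
$$\liminf_{\epsilon\to0}\ \epsilon^pK^{\rm ens}(g,\epsilon)\ge c\,\|g\|_{\rm ker}^p.$$

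*Proof.* Suppose that $K^{\rm ens}(g,\epsilon)\le K:=b\epsilon^{-p}$ along a sequence $\epsilon\to0$. Divide $\mathcal X$ into $m$ equal cells, with $K\le m\le CK$. Draw one point from the concentric cell of half the side in each. If $L\le\epsilon^2$, then with probability at least $1/2$ the error is at most $C\epsilon$ at half of these points.

By Lemma B.1, the covariance of $\xi$ at the points is at least $cm^{-3/d}I$. Put $A=\sqrt\tau|a|$ and $A_0=C\epsilon K^{3/(2d)}$, with a large constant. When $A\ge A_0$, bounding the Gaussian density and summing over subsets gives
$$P(L\le\epsilon^2\mid a)\le2^{m+1}\big(C\epsilon m^{3/(2d)}/A\big)^{m/2}\le e^{-2K}.$$

By the Gaussian isoperimetric inequality [4], outside an event of probability $e^{-2K}$ we have $\xi=\xi_1+\xi_2$ with $\|\xi_1\|_{\rm ker}\le2\sqrt K$ and $\|\xi_2\|_{L^2}\le C$. So some realization has $L\le\epsilon^2$, $A\le A_0$, and such a decomposition.

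Now $A_0\to0$, while $A_0\sqrt K=Cb^{1/p}$. Hence $g$ is a limit in measure of functions $A\xi_1$ of kernel norm at most $Cb^{1/p}$. Weak compactness gives $\|g\|_{\rm ker}\le Cb^{1/p}$. ∎

Functions of finite kernel norm are $C^1$, by (3) below. For a single ReLU neuron whose kink crosses the interior of $\mathcal X$, we therefore have $K^{\rm ens}/K\to\infty$.

The gap is also large for smooth targets, because the kernel norm dominates the Sobolev norm of order $(d+3)/2$ [3]. For $g=\cos(\ell x_1)$, the ensemble pays at least $c\ell^d\epsilon^{-p}$. The tower pays at most $C\ell^2\epsilon^{-p}$.

### 4.2 The impact of $\lambda$

Outside the scale $1/\sqrt n$, no bound uniform in depth is possible. This follows from the familiar degeneration of the forward pass [19].

**Proposition 4.2.** *Let $D\ge3$ and $\lambda\to0$, with either $\lambda^2n\to0$ or $\lambda^2n\to\infty$. If $g$ is not linear, then $K_n(g,\epsilon)\to\infty$ for every small $\epsilon$.*

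*Proof.* In the first case, the tower moves $x$ by a vector of mean square $((1+\lambda^2)^n-1)|x|^2\to0$. So $f_n$ converges to a linear function, and linear functions have loss bounded away from zero.

In the second case, homogeneity and rotation invariance make the increments of the log-norm of the hidden state independent copies of $\log|e+\lambda F(e)|$, where $|e|=1$. Their mean is $(\frac12-\frac1D+o(1))\lambda^2$ and their variance is $O(\lambda^2)$. Hence $|f_n(x)|\to\infty$ and $L(f_n)\to1$ in probability. ∎

### 4.3 The impact of the encoder

The geometric cost is paid while the first blocks contract the data. An encoder with a free scale can perform this contraction itself, and then only the cost of computation remains.

**Theorem 4.3.** *Let $d\ge1$, $D\ge d+10$ and $\lambda=\sqrt{\tau/n}$. Let $E$ have independent standard Gaussian entries. For every target $g$, all small $\epsilon$ and all large $n$,*
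$$K_n(g,\epsilon)\le C_\tau\big(\mathrm{size}(g,\epsilon/20)+\log(1/\epsilon)\big)^{10},$$
*where $C_\tau$ depends only on $D$ and $\tau$.*

The proof is in Appendix D. By the upper-bound argument of Corollary 3.4, the Gibbs posterior then has test loss at most $N^{-1+o(1)}$ on every tame target. If the circuit size is polylogarithmic, as it is for every finite ReLU network, the loss is at most $(\log N)^{O(1)}/N$. The target network may be much wider than $D$.

## 5 Conclusion

At the scale $1/\sqrt n$, a deep residual network with a fixed encoder assigns each tame target a description length proportional to its geometric complexity. The same quantity sets the number of examples needed to learn the target at equilibrium. This law requires the composition of the blocks, since their first-order ensemble obeys a different one.

Several questions remain open. We have not found the sharp constant or its dependence on the width, quantified the required depth, or proved the upper bound for $d\le3$. We also have not explained the rise and fall of geometric complexity along the training runs of [9], which calls for a dynamical version of Theorem 3.1.

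## Appendix A. The infinite-depth network

Let $\mathcal H=L^2(S^{D-1})$ with the uniform probability measure. We regard its elements as positively homogeneous functions of degree one in $w\in\mathbb R^D$. Define
$$\phi(z)(w)=\sqrt2\,\sigma(w\cdot z),\qquad (\phi'(z)v)(w)=\sqrt2\,1_{\{w\cdot z>0\}}\,w\cdot v.$$
Then $\phi$ is Lipschitz, $\phi(z)=\phi'(z)z$, and $\phi'(z)^*\phi'(z)=I/D$ for $z\ne0$.

Suppose $z$ and $\tilde z$ form an angle $\vartheta$. Their indicators differ on a set of measure $\vartheta/\pi$, on which $|w\cdot z|\le|z|\vartheta$. Hence
$$\|\phi'(z)-\phi'(\tilde z)\|\le C\vartheta^{1/2},\qquad \|\phi(z)-\phi'(\tilde z)z\|\le C|z|\vartheta^{3/2}. \tag{3}$$

Let $B$ consist of $D$ independent cylindrical Brownian motions on $\mathcal H$. The infinite-depth network is
$$dz_t=dB_t\,\phi(z_t),\qquad z_{t=0}=Ex,\qquad f(x)=\langle a,z_\tau\rangle. \tag{4}$$
The coefficient is Lipschitz, so there is a unique strong solution. It has a version that is continuous and positively homogeneous in $x$.

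**Lemma A.1.** *If $\lambda=\sqrt{\tau/n}$, then*
$$K(g,\epsilon)\le\liminf_nK_n(g,\epsilon)\le\limsup_nK_n(g,\epsilon)\le K(g,\epsilon/2).$$

*Proof.* The branches are independent and centered. They satisfy $\mathbb E|F(z)|^4\le C|z|^4$ and $\mathbb E[F(z)F(\tilde z)^\top]=\langle\phi(z),\phi(\tilde z)\rangle I$. The diffusion approximation theorem [23, Chapter 11] gives convergence in law to (4) at any finite set of inputs. By dominated convergence, all moments of $L(f_n)\in[0,1]$ converge. So $L(f_n)\to L(f)$ in law, and the portmanteau theorem applies. ∎

**Controls.** A *control* is a predictable process of operators $h_t:\mathcal H\to\mathbb R^D$. It may use independent randomness, but it may not depend on the input. Its *energy* is $\frac12\mathbb E\int\|h_t\|^2dt$, in Hilbert–Schmidt norm.

The relative entropy of $B+\int h\,dt$ with respect to $B$ is at most the energy [16]. The network driven by this shifted noise solves
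$$dz=(dB+h\,dt)\phi(z).$$
Any linear drift $Az$ is produced by a control of norm at most $C\|A\|$, because $\sqrt2D\int Aw\,\phi(z)(w)\,dw=Az$.

**A moving frame.** Let $e_0,\dots,e_{D-1}$ be the standard basis. Let $q_t$ be the uncontrolled solution of (4) started from $e_0$, and solve
$$dV=dB\,\phi'(q)V,\qquad V_0=I.$$
Then $V_t$ is invertible and $V_te_0=q_t$.

Let $\kappa_t=\max(\|V_t\|,\|V_t^{-1}\|)$. For a small time $t_0$ and a large constant $\kappa=\kappa(D,\tau)$, the event
$$\Omega=\{\kappa_t<2\text{ on }[0,t_0],\ \ \kappa_t<\kappa\text{ on }[0,\tau]\}$$
has probability at least $3/4$. We switch off the control and the noise $Z$ below when either bound first fails. In all estimates involving them, constants depend only on $D$ before time $t_0$, and on $D$ and $\tau$ afterwards.

Put
$$\psi(u)=\phi(u)-\phi'(e_0)u,\qquad \mathcal U=\{u:\tfrac12\le u_0\le2,\ |u'|\le3\sqrt D\}.$$
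Let $\mathcal H_0$ be the subspace of functions supported on $\{|w_0|\le6\sqrt D|w'|\}$. On $\mathcal U$, the map $\psi$ and its partial derivatives take values in $\mathcal H_0$.

We say that a random variable $X$ has *scale* $b$ if $\Pr(|X|>\ell b)\le Ce^{-c\ell^2}$ for all $\ell>0$.

**Lemma A.2.** *Let $\rho_t\in(0,1]$ be deterministic, continuous and piecewise smooth, and put $S_t=\mathrm{diag}(1,\rho_tI)$. Let $A_t$ be predictable matrices. Let $\eta_t:\mathcal H\to\mathbb R^D$ be predictable and vanish on $\mathcal H_0^\perp$. There is a control with*
$$\|h\|\le C\big(|\dot\rho|/\rho+\|SAS^{-1}\|+\rho^{-3/2}\|S\eta\|\big) \tag{5}$$
*such that, on $\Omega$, the process $u=S^{-1}V^{-1}z$ solves*
$$du=\big(Au+\eta\psi(u)\big)dt+dZ\,\psi(u). \tag{6}$$
*The noise $Z$ acts linearly and does not depend on the input.*

*Suppose that $\rho\le\bar\rho$ on an interval of length $\delta$, and that $\chi_t\in\mathcal H_0$ is predictable with $\|\chi_t\|\le b$. Then the running maximum of $\int dZ\,\chi$ on this interval has scale $b\sqrt{\bar\rho\delta}$. Its zeroth coordinate has scale $b\sqrt{\bar\rho^3\delta}$. The same bounds hold for $\chi=\psi(u)$ while $u_0\in[\frac12,2]$, $\rho|u'|\le1$ and $|u'|^{3/2}\le b$.*

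*Proof.* For an invertible matrix $T$, define $(\mathsf C_T\chi)(w)=\chi(T^\top w)$. Then $\phi(Tz)=\mathsf C_T\phi(z)$. A change of variables gives
$$\|\mathsf C_T\chi\|^2=\int\chi(w)^2\,|\det T|^{-1}\,|T^{-\top}w|^{-D-2}\,dw.$$
So $\mathsf C_V$ and its inverse are bounded. For $T=S$, the weight equals $\rho^3(\rho^2w_0^2+|w'|^2)^{-(D+2)/2}$. Hence
$$c\rho^{3/2}\|\chi\|\le\|\mathsf C_S\chi\|\le C\rho^{3/2}\|\chi\|\qquad(\chi\in\mathcal H_0). \tag{7}$$

We have $\phi(Vy)=\phi'(q)Vy+\mathsf C_V\psi(y)$. Itô's formula for $y=V^{-1}z$ therefore gives
$$dy=V^{-1}h\phi(Vy)\,dt+V^{-1}\big(dB-\phi'(q)^*dt\big)\mathsf C_V\psi(y).$$
Since $\psi(Su)=\mathsf C_S\psi(u)$, the noise in (6) is
$$dZ=S^{-1}V^{-1}\big(dB-\phi'(q)^*dt\big)\mathsf C_V\mathsf C_S.$$
The scale estimates follow from the exponential martingale inequality and (7). For the last assertion, use $\|\psi(Su)\|\le C(\rho|u'|)^{3/2}$, which follows from (3).

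The control $VS\eta\,\mathsf C_S^{-1}\mathsf C_V^{-1}$ gives $u$ the drift $\eta\phi(u)$. Its norm is at most $C\rho^{-3/2}\|S\eta\|$, by (7) and because $\mathsf C_S$ preserves disjointness of supports. Add the linear drift in $z$ with matrix
$$V\big(\dot SS^{-1}+S(A-\eta\phi'(e_0))S^{-1}\big)V^{-1}.$$
This gives (6) and (5). ∎

We call $\rho$ the *zoom* and the coordinates of $u'$ the *registers*. The point of (6) is that the noise in the registers has amplitude $\sqrt\rho$, while the cost of changing $\rho$ depends only on its logarithm.

## Appendix B. Moving the inputs

**Lemma B.1.** *Take cells and points as in Lemma 3.2. Suppose that vectors $z^i$ satisfy $|z^i|\ge c$ and*
$$\cos^2(z^i,z^l)\le e^{-c|x^i-x^l|^2}.$$
*Then, for small $r$, the Gram matrix of the vectors $\phi(z^i)$ is at least $c'\,\mathrm{diag}(r_i^3)$, where $c'$ depends only on $D$ and $c$.*

*Proof.* By [8], $\langle\phi(z),\phi(\tilde z)\rangle=|z||\tilde z|\,\mathsf k(\cos(z,\tilde z))/D$, where
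$$\mathsf k(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
Since $\mathsf k''(t)=\pi^{-1}(1-t^2)^{-1/2}$, its Taylor coefficients are nonnegative, and the coefficient of $t^{2j}$ is of order $j^{-5/2}$. Entrywise powers of the cosine matrix are positive semidefinite. We may therefore discard all terms except the powers $2j$ with $j\ge j_0=\min_iC/r_i^2$.

Entries joining different cubes are at most $e^{-bj}$, where $b>0$ does not depend on $r$. Their total contribution has operator norm at most $Cme^{-bj_0}=o(\min_ir_i^3)$.

The diagonal block of each cube is positive semidefinite. If its cells have side $r_i$ and $j\ge C/r_i^2$, then its off-diagonal row sums are at most
$$\sum_{0\ne v\in\mathbb Z^d}e^{-cjr_i^2|v|^2}\le\tfrac12.$$
So this block is at least $I/2$. Summing $j^{-5/2}$ over these $j$ proves the claim. ∎

*Proof of Lemma 3.2.* Put $\delta=1/m$. Let $z^i$ solve (4) from $y^i$. On $[0,\delta]$, solve the Lipschitz equation
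$$dv^i=dB\,\frac{\phi(z^i)-\phi(z^i-(\delta-t)v^i)}{\delta-t},\qquad v^i_0=\frac{y^i-x^i}{\delta}.$$
Then $\tilde z^i=z^i-(\delta-t)v^i$ starts at $x^i$, meets $z^i$ at time $\delta$, and satisfies
$$d\tilde z^i=dB\,\phi(\tilde z^i)+v^i\,dt.$$

Write $\hat z=z/|z|$. Stop as soon as one of the following happens:

- some $|v^i|$ exceeds twice its initial value;
- some $z^i$ moves by a small constant;
- some distance $|\hat z^i-\hat z^l|$ halves.

The directions solve an equation with Lipschitz coefficients on the sphere,
$$d\hat z=(I-\hat z\hat z^\top)\,dB\,\phi(\hat z)-\frac{D-1}{2D}\hat z\,dt.$$
Hence $\log|\hat z^i-\hat z^l|$ has bounded drift and variance rate. The diffusion coefficient of $v^i$ is at most $C|v^i|$. By the exponential martingale inequality, the probability of stopping before time $\delta$ is at most $Cm^2e^{-c/\delta}\le e^{-c'm}$.

Before stopping, $|\tilde z^i-z^i|=o(r)$. The initial cosines are bounded below by a positive constant, so the cosines stay positive. Thus the vectors $\tilde z^i$ satisfy the hypotheses of Lemma B.1. The operator $h$ of least norm with $h\phi(\tilde z^i)=v^i$ for all $i$ therefore has
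$$\|h\|^2\le C\sum_i|v^i|^2r_i^{-3}\le Cc_1^2m^2.$$
Use this control until the stopping time or time $\delta$, and zero afterwards. For small $c_1$ we have $\int\|h\|^2dt\le m/16$ surely.

Unless stopping occurs, the controlled outputs at the $x^i$ equal the uncontrolled outputs at the $y^i$. By Girsanov's theorem and Cauchy–Schwarz, an event of uncontrolled probability $\alpha$ has controlled probability at most $(e^{m/16}\alpha)^{1/2}$. ∎

## Appendix C. Contracting the data

**Lemma C.1.** *Let $d\ge4$, let $\pi$ be as in Lemma 3.3, and let $2\log_2m\le J=m^{o(1)}$. For large $m$, the zoom can be lowered from $1$ to $2^{-J}$ in time $t_0=m^{-1+o(1)}$ and with energy at most $Cm$, so that the following holds. For each $x\in\mathcal X$, there is an event $\Omega'_x$ of probability at least $1-m^{-3}$ on which the solution of (6) started from $x$ has $|u_{t_0}-x|\le m^{-1/3}$. Moreover,*
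$$\mathbb E\big[|u_{t_0}-x|^2\,1_{\Omega'_x}\big]\le Cm^{-1}(m\pi(x))^{-3/d}.$$

*Proof.* *The control.* Use stages $I_1,\dots,I_J$ of durations $\delta_j=j^2/m$. In each stage, halve $\rho$ at a constant exponential rate. Take $A=0$.

For each $j$, choose at most $m/j^2$ points of $\mathcal X$ so that every $x$ is within $C(m\pi(x)/j^2)^{-1/d}$ of one of them. To do so, divide $\mathcal X$ into a fixed number of cubes on which $\pi$ varies by a factor of at most two, and put a grid in each.

Let $\Pi_j$ be the orthogonal projection onto the span of the partial derivatives of $\psi$ at these points. Its rank is at most $Dm/j^2$. For a chosen point $b$ we have $\psi(x)-\psi'(b)x=\phi(x)-\phi'(b)x$, so (3) gives
$$\|(1-\Pi_j)\psi(x)\|\le Cj^{3/d}(m\pi(x))^{-3/(2d)}. \tag{8}$$

Record the finite-rank operator $X_j=\int_{I_j}dZ\,\Pi_j$. Cancel it during the next stage by taking $\eta=-X_j/\delta_{j+1}$. During the first stage take $\eta=0$.

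*Energy.* Lemma A.2, applied to an orthonormal basis of the range of $\Pi_j$, gives during stage $j+1$
$$\mathbb E\|SX_j\|^2\le C\rho^3\delta_j\,m/j^2.$$
By (5), this cancellation costs at most $Cm/j^2$. Halving the zoom in stage $j$ costs at most $C/\delta_j=Cm/j^2$. The total is at most $Cm$.

*The error.* We have the exact identity
$$u_{t_0}-x=\sum_{j=1}^J\int_{I_j}dZ\,(1-\Pi_j)\psi(x)+X_J\psi(x)+\mathcal R,$$
where
$$\mathcal R=\int_0^{t_0}(dZ+\eta\,dt)\big(\psi(u_t)-\psi(x)\big).$$
By (8), the sum has root mean square at most
$$C\sum_j2^{-j/2}\delta_j^{1/2}j^{3/d}(m\pi(x))^{-3/(2d)}\le Cm^{-1/2}(m\pi(x))^{-3/(2d)}.$$
The term $X_J\psi(x)$ has root mean square at most $C2^{-J/2}\le C/m$.

It remains to bound $\mathcal R$. Each estimate below fails with probability smaller than every power of $m$.

Apply Lemma A.2 with $\ell=\log m$ and take a union bound. For all $j$ we obtain $\|X_j\|\le m$, and $\|X_j\psi'(v)\|\le C\sqrt{\delta_j}\log m$ for all $v$ in an $m^{-4}$-net of $\mathcal U$. By (3), the latter estimate extends to all of $\mathcal U$. Since $\psi(e_0)=0$, each map $X_j\psi$ has supremum and Lipschitz constant at most $m^{-1/2+o(1)}$ on $\mathcal U$.

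Stop $u$ when it leaves $\mathcal U$. Equation (6) now gives $\sup_t|u_t-x|\le m^{-1/2+o(1)}$, so $u$ does not leave. Stopping instead at this smaller distance, the integrand in $\mathcal R$ has norm at most $m^{-1/2+o(1)}$. The $dZ$ part of $\mathcal R$ is then at most $m^{-1+o(1)}$ by Lemma A.2. The same bound holds for the $\eta$ part, by the Lipschitz estimate and $J=m^{o(1)}$.

Finally, $m^{-1+o(1)}=o(m^{-1/2-3/(2d)})$ because $d>3$. ∎

## Appendix D. Computing at small scales

**Lemma D.1.** *Let $k\ge\mathrm{size}(g,\epsilon)+\log_2(1/\epsilon)$ be an integer that is large in terms of $D$ and $\tau$. Suppose the zoom at a time $t_0\le\tau/2$ is $\rho_0=2^{-C_1k}$, for a large integer constant $C_1$. There is a control on $[t_0,\tau]$, of energy at most $C_\tau k^{10}$ and with final zoom $\rho_0$, with the following property. Start (6) at any $u$ with $u_0\in[\frac12,2]$ and $|u_i|\le2u_0$ for all $i$. With conditional probability at least $1-\epsilon^2$, the final state satisfies*
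$$|u^{\rm out}|\le2^{Ck},\qquad |u_1^{\rm out}-\bar g(u)|\le3\epsilon.$$

*Proof.* Equation (6) is positively homogeneous, so we normalize $u_0=1$. Let $\nu=2^{-C_0k}$ be the working precision. We choose $C_0$ first and then $C_1$.

We use $T\le Ck^3$ steps of equal duration $\Delta=(\tau-t_0)/T$. Every noise estimate applies Lemma A.2 with $\ell=k$, to the process stopped when the asserted bounds fail. The total failure probability is at most $CTe^{-ck^2}\le\epsilon^2/2$. One register is kept as a spare, and every affine map below sets it to zero.

*Affine steps.* Let $u'\mapsto Hu'+bu_0$ be known at the start of a step and have coefficients at most $\nu^{-5}$. We claim that it can be applied with error at most $\nu^6$ whenever $|u'|\le\nu^{-1}$.

Since $H$ is singular, it has a singular value decomposition in which both orthogonal factors are rotations. Raise all singular values below $\nu^8$ to $\nu^8$. This changes the result by at most $\nu^7$. Choose $A_t$ to perform the three factors and the translation in turn, at zoom $\rho_0$. Then $\|SAS^{-1}\|\le Ck/\Delta$.

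The propagator and its inverse have norm at most $\nu^{-C}$. By variation of constants, the noise contributes at most $k\nu^{-C}\sqrt{\rho_0}$. This is less than $\nu^7$ for large $C_1$, which proves the claim. The energy is at most $Ck^2/\Delta$.

*Nonlinear steps.* Fix a polynomial $\chi$ with $\chi(0)=0$. Suppose that register $i$ holds $\xi\in[-\frac32,\frac32]$ and that all registers are at most $\nu^{-1/2}$ in modulus. We claim that we can overwrite another register $l$ with
$$\chi(\xi)+\zeta(\xi)$$
and preserve the others, with errors at most $\nu$. Here $\zeta$ is a random function that does not depend on the input, is known at the end of the step, and has $\zeta(0)=0$. Outside the failure event,
$$|\zeta(\pm1)|\le C/k,\qquad |\zeta(\xi)-\zeta(v)|\le C|\xi-v|/k\quad(v=-1,0,1). \tag{9}$$

Put $\chi_0(s)=\chi(s)-\chi'(0)s$. There is a bounded functional $\eta_0$, vanishing on $\mathcal H_0^\perp$, such that
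$$\eta_0\psi(e_0+se_i)=\chi_0(s)\qquad(|s|\le2).$$
Indeed, the second derivative in $s$ of $\psi(e_0+se_i)(w)$ is a point mass of weight $\sqrt2|w_i|$ at $\beta(w)=-w_0/w_i$. The image of $\sqrt2|w_i|\,dw$ under $\beta$ has a positive continuous density $\varpi$. Let $\eta_0$ be integration against $(\chi''1_{[-2,2]}/\varpi)(\beta(w))$. Then both sides have the same second derivative, and both vanish to first order at $0$.

The step has three parts.

1. By an affine step, set register $l$ to zero and multiply all other registers except $i$ by $\nu^2$.
2. Raise the zoom exponentially to $\nu^8$. Hold it there while applying a constant $\eta$ with $\int\eta\,dt=k^2\nu^4\,e_l\eta_0$. Then lower the zoom to $\rho_0$.
3. By an affine step, undo the factors $\nu^2$. Divide register $l$ by $k^2\nu^4$ and add $\chi'(0)$ times register $i$ to it.

By (5), the energy is at most $Ck^4/\Delta$. During part 2, every coordinate moves by at most $Ck^2\nu^4$. So $u$ stays within $C\nu^{3/2}$ of $e_0+\xi e_i$. Since $\psi$ is Lipschitz, register $l$ ends part 2 at
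$$k^2\nu^4\big(\chi_0(\xi)+\zeta(\xi)+O(\nu^{3/2})\big),\qquad \zeta(s)=k^{-2}\nu^{-4}\int dZ\,\psi(e_0+se_i),$$
where the integral is over part 2. The value $\xi$ is determined before the step, so Lemma A.2 gives (9). After part 3, the other registers have error at most $Ck^2\nu^2$. This proves the claim. Over all $T$ steps, $u_0$ changes by less than $\nu^2$.

*Sign gates.* Let $\chi(s)=(3s-s^3)/2$. Perform nonlinear steps for $\chi$ and for $s^2$, with noises $\zeta_1$ and $\zeta_2$. An affine step then replaces $\xi$, up to an error $C\nu$, by
$$\tilde\chi(\xi)=\chi(\xi)+\zeta_1(\xi)+\alpha_1\big(\xi^2+\zeta_2(\xi)\big)+\alpha_2\xi.$$
Choose $\alpha_1,\alpha_2=O(1/k)$ so that $\tilde\chi(\pm1)=\pm1$. This uses only the values $\zeta_1(\pm1)$ and $\zeta_2(\pm1)$, so it does not depend on the input. If these values violate (9), take $\alpha_1=\alpha_2=0$.

The difference $\tilde\chi-\chi$ vanishes at $-1,0,1$. By (9),
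$$|\tilde\chi(\xi)-\chi(\xi)|\le Ck^{-1}\,\mathrm{dist}(\xi,\{-1,0,1\}).$$
We have $1.18s\le\chi(s)\le1$ on $[0,0.8]$, and $|1-\chi(s)|\le0.32|1-s|$ on $[0.8,1.2]$.

So, if $\nu^{1/2}\le|\xi|\le0.8$, one iteration keeps the sign, multiplies the modulus by at least $1.1$, and leaves it below $1.2$. If $0.8\le|\xi|\le1.2$, it halves the distance to $\mathrm{sign}\,\xi$, up to an error $C\nu$. Thus $Ck$ iterations compute $\mathrm{sign}\,\xi$ to accuracy $C\nu$ whenever $\nu^{1/2}\le|\xi|\le1.2$. We write $\Theta(\xi)=(1+\mathrm{sign}\,\xi)/2$.

*The circuit.* Let the circuit have input precision $j\le k$. For each input register, draw an independent shift $s_i$, uniform on $[0,2^{-j}]$, and put $v=(u_i+s_i+4)/8$. Extract $j+3$ bits by repeating
$$b=\Theta(v-\tfrac12),\qquad v\leftarrow2v-b.$$
Except with probability $C2^j\nu^{1/4}\le\epsilon^2/2$, all arguments of $\Theta$ in the exact computation have modulus at least $\nu^{1/4}$. The bits specify a multiple of $2^{-j}$ within $2^{-j}$ of $u_i$. Clamping these numbers to $[0,1]$ and evaluating the circuit takes at most $Ck$ NAND gates.

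Store all bits in one register as $\sum_lb_l4^{-l}$. Writing a new bit is an affine step. To read bit $l$, copy this register to $v$ and repeat $l$ times
$$b=\Theta(v-\tfrac16),\qquad v\leftarrow4v-b.$$
These arguments of $\Theta$ have modulus at least $1/12$. A NAND gate is $\Theta\big((\frac32-b-b')/2\big)$. Finally, accumulate the output bits into a number and copy it to register $1$.

The program uses $O(k^2)$ sign gates, so $T\le Ck^3$. Besides the inputs, it uses nine registers: the memory, $v$, the argument of the sign gate, two nonlinear outputs, two bits, the accumulator and the spare.

Each sign gate resets the error of its output to $C\nu$. The remaining arithmetic amplifies errors by at most $2^{C'k}$, where $C'$ does not depend on $C_0$. By induction along the program, all errors are at most $CT2^{C'k}\nu\le\nu^{1/2}$ when $C_0$ is large. So every gate returns the intended bit.

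Undoing the normalization of $u_0$ gives output error at most $3\epsilon$. The total energy is at most $CTk^4/\Delta\le C_\tau k^{10}$. ∎

**Reading the output.** Add the linear drift $\tau^{-1}\log(1/\rho_0)\,z$ throughout $[0,\tau]$, at energy $C_\tau k^2$. By homogeneity, this multiplies $z_\tau$ by $1/\rho_0$. On $\Omega$ we then have
$$z_\tau=V_\tau\big(u_0^{\rm out}/\rho_0,\ (u^{\rm out})'\big).$$
On $\Omega$, draw the decoder uniformly from a ball of radius $2^{-C_3k}$ around $V_\tau^{-\top}e_1$. Off $\Omega$, draw it from its prior. By the chain rule, this adds at most $C_\tau k$ to the relative entropy. For large $C_3$, on $\Omega$ and the success event of Lemma D.1,
$$|f(x)-\bar g(u)|\le\tfrac72\epsilon. \tag{10}$$

*Proof of Lemma 3.3.* Take $k=\mathrm{size}(g,m^{-2})+\lceil2\log_2m\rceil$. By tameness, $k=m^{o(1)}$. Apply Lemma C.1 with $J=C_1k$, and let $u(x)$ be the state at time $t_0$. Continue with Lemma D.1 at accuracy $m^{-2}$, and read the output as above.

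The relative entropy is at most $Cm+C_\tau k^{10}\le C'm$ for large $m$. Let $\Omega_x$ be the intersection of $\Omega$ with the two success events. Then $\Pr(\Omega\setminus\Omega_x)\le m^{-3}+m^{-4}$. The remaining claims follow from Lemma C.1 and (10). ∎

*Proof of Theorem 4.3.* Put $\epsilon'=\epsilon/20$ and $k=\mathrm{size}(g,\epsilon')+\lceil\log_2(1/\epsilon')\rceil$. Take $t_0=0$ and $S_0=\mathrm{diag}(1,\rho_0I)$. Draw the encoder uniformly from the ball of radius $\rho_0\epsilon'^2$ around $S_0$ times the padding map. This has relative entropy at most $Ck$, and the initial state is $u=x+O(\epsilon'^2)$.

Apply Lemma D.1 at accuracy $\epsilon'$ and read the output. Since $g$ is Lipschitz, (10) gives, for small $\epsilon$,
$$\mathbb E[L(f)1_\Omega]\le17\epsilon'^2\le\tfrac14(\epsilon/2)^2.$$
So $L(f)\le(\epsilon/2)^2$ with probability at least $1/2$. By (1), $K(g,\epsilon/2)\le C_\tau k^{10}$. Lemma A.1, whose proof is unchanged for a random encoder, completes the argument. ∎
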